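# A SHARP WINDOW OF WEIGHTS FOR THE FILTER RETROSPECTIVE TRUST REGION METHOD ON QUADRATICS WITH NOISY GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The filter trust region method of Chen, Sun, Sampaio and Yuan updates its radius by a convex combination of the retrospective ratio, with weight $\lambda$, and the classical ratio. We show that, when gradients are noisy, an interior weight can beat both extreme weights by a power of the dimension $n$. We treat strictly convex quadratics of bounded condition number, with exact function values and Hessians, isotropic Gaussian gradient errors of size $\nu$, large $n$, and polynomially many iterations. The radius update has fixed factors and thresholds $\eta_1<\eta_2$, subject to two mild inequalities. If $\eta_1<\lambda\le 2\eta_1\eta_2/(\eta_1+\eta_2)$, the gradient norm reaches $\nu n^{-1/4}$, up to a logarithm. At $\lambda=\eta_1$ it reaches $\nu n^{-1/8}$, again up to a logarithm. Both exponents are exact. Every other weight gains no power of $n$, already on $\frac12\|x\|^2$. Without the filter, no weight gains more than a constant factor.

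**Key words:** *trust region method, retrospective ratio, filter method, noisy gradients, attainable accuracy.*

**Mathematics Subject Classification:** *65K05, 90C30, 62L20.*

## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$
when $f$ and its Hessian are available exactly, but each evaluation of the gradient carries an independent random error.

A trust region method [8] minimizes a model of $f$ in a ball, and adjusts the radius by comparing the reduction in $f$ with the reduction in a model. The classical ratio $\rho$ uses the model that produced the step. The retrospective ratio $\widetilde\rho$ of Bastin et al. [2] uses the model built at the end of the step; see [16] for a recent analysis with exact gradients.

Chen, Sun, Sampaio and Yuan [7] proposed the mixture $\lambda\widetilde\rho+(1-\lambda)\rho$, together with a gradient filter descended from [11, 12]. An interior weight performed best in their experiments, but their theory does not distinguish between weights. We ask whether an interior weight can be better than both $\lambda=0$ and $\lambda=1$ by more than a constant factor.

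Gradient noise separates the two ratios. The error that enters $\rho$ is the one that chose the step, so the predicted reduction is systematically too large. The error that enters $\widetilde\rho$ is independent of the step, and only its component along the step matters. A similar distinction between in-sample and out-of-sample feedback is made for stochastic gradient methods in [18].

The theory of ratio tests with inexact gradients usually requires the error to be small relative to the gradient [6] or to the radius [1]. For errors that cannot be reduced, Sun and Nocedal [17] and Cao, Berahas and Scheinberg [5] guarantee a gradient norm of the order of the error; see also [3]. These results allow adversarial errors and inexact function values. For random errors of size $\nu$, however, they give nothing below order $\nu$. Methods with prescribed diminishing steps, such as [9], have no such floor, but they give up the ratio test.

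We determine the accuracy that the method of [7] attains in polynomially many iterations. The objective is a strictly convex quadratic of bounded condition number, the noise is isotropic Gaussian, and $n$ is large. The conditions on the parameters and the starting data are A2 and A3 below. Let $\eta_1<\eta_2$ be the thresholds for decreasing and increasing the radius, and let
$$\lambda_*=\frac{2\eta_1\eta_2}{\eta_1+\eta_2}$$
be their harmonic mean. Up to a factor $n^{o(1)}$, and with probability tending to one, the smallest gradient norm is as follows.

| Weight | Smallest gradient norm | Proved for |
|---|---|---|
| $0\le\lambda<\eta_1$ | $\nu$ | every Hessian in the class |
| $\lambda=\eta_1$ | $\nu n^{-1/8}$ | every Hessian in the class |
| $\eta_1<\lambda\le\lambda_*$ | $\nu n^{-1/4}$ | every Hessian in the class |
| $\lambda_*<\lambda\le1$ | $\nu$ | multiples of the identity |

The two extreme weights fail for opposite reasons. Below $\eta_1$ the radius collapses. Above $\lambda_*$ the method tends to enlarge the radius just when progress stops. In between, it keeps the radius while progress lasts and then tends to reduce it. It thereby reaches $\epsilon\nu$, for $n^{-1/4}\log n\le\epsilon\le1$, in $O(\epsilon^{-2}\log^2n)$ iterations, with one gradient sample per iteration and no knowledge of $\nu$.

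This behaviour resembles the step size rules of Kesten [13] and Pflug [15], which use successive gradients to detect that progress has stopped. Pflug's test can fail on quadratics [14]. The test studied here also uses function values. We know of no earlier analysis of the retrospective or weighted ratio with random gradient errors. Our proofs borrow the comparison of the radius with a random walk from [1], and the coupling of constant-step chains from [10].

Section 2 states the algorithm. Section 3 proves the upper bounds and extends them, for small noise, to nondegenerate minimizers of $C^2$ functions. Section 4 proves the lower bounds.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\ell=\log n$, and $Q(t)$ is the probability that a standard normal variable exceeds $t$.

## 2 The Algorithm

### 2.1 The weighted update

A call to the gradient oracle at $x$ returns $\nabla f(x)+\nu\xi$, where $\xi\sim N(0,I/n)$ is independent of all earlier calls. The error thus has norm close to $\nu$. If $g_k$ is the value returned at $x_k$, the model is
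$$m_k(x_k+s)=f(x_k)+g_k^Ts+\tfrac12s^T\nabla^2f(x_k)s .$$
The step $s_k$ minimizes it exactly subject to $\|s\|\le\Delta_k$, and $x_k^+=x_k+s_k$. We index all ratios by the step that they judge:
$$\rho_k=\frac{f(x_k)-f(x_k^+)}{m_k(x_k)-m_k(x_k^+)},\qquad 
\widetilde\rho_k=\frac{f(x_k)-f(x_{k+1})}{m_{k+1}(x_k)-m_{k+1}(x_{k+1})},\qquad 
\widehat\rho_k=\lambda\widetilde\rho_k+(1-\lambda)\rho_k .$$
After an accepted step,
$$\Delta_{k+1}=\begin{cases}\gamma_1\Delta_k&\text{if }\widehat\rho_k<\eta_1\quad(\text{a cut}),\\ \Delta_k&\text{if }\eta_1\le\widehat\rho_k<\eta_2,\\ \gamma_3\Delta_k&\text{if }\widehat\rho_k\ge\eta_2\quad(\text{an expansion}).\end{cases}\tag{2.1}$$

### 2.2 The filter

The filter $\mathcal F$ is a set of earlier oracle values. Put $\Phi(\mathcal F)=\min_{g'\in\mathcal F}\|g'\|$. A vector $g$ is *acceptable* if every $g'\in\mathcal F$ has a coordinate $j$ with
$$|g_j|\le|g'_j|-\gamma_g\Phi(\mathcal F).$$

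### 2.3 Statement of the algorithm

**Algorithm 2.1.**

**Step 0.** Choose $x_0$, $\Delta_0>0$, $\lambda\in[0,1]$, $\eta\in(0,1)$, $0<\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_3$ and $\gamma_g\in(0,1/\sqrt n)$. Set $\mathcal F=\emptyset$ and $k=0$, and call the oracle for $g_0$.

**Step 1.** Compute $s_k$ and $\rho_k$, and call the oracle at $x_k^+$ to obtain $g_k^+$.

**Step 2.** Accept the step if $f(x_k^+)\le f(x_0)$ and either $\rho_k\ge\eta$ or $g_k^+$ is acceptable.

**Step 3.** If the step is accepted, set $x_{k+1}=x_k^+$ and $g_{k+1}=g_k^+$, and apply (2.1). If moreover $\rho_k<\eta$, add $g_k^+$ to $\mathcal F$. If the step is rejected, set $x_{k+1}=x_k$ and $\Delta_{k+1}=\gamma_1\Delta_k$, and call the oracle for $g_{k+1}$.

**Step 4.** Increase $k$ by one and return to Step 1.

**Remark 2.2.** This is Algorithm 2.3 of [7] without its stopping test, with the usual choice (2.1) among the permitted radii. Its branch for nonconvex models is never entered in our setting. Dominated filter entries may be removed, as in [7], without affecting any proof.

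## 3 Convergence Analysis

Fix $\kappa\ge1$ and $K\ge1$. Put $T=\lfloor n^K\rfloor$ and $C_0=2+9\kappa/\min\{1-\eta,1-\eta_2\}$. We assume the following.

**A1** $f(x)=\frac12(x-x^*)^TH(x-x^*)$, where $hI\preceq H\preceq\kappa hI$ for some $h>0$.

**A2** $\gamma_1\gamma_3<1$ and $\lambda_*<2\eta_2-1$.

**A3** $2\sqrt\kappa\,C_0\le\|\nabla f(x_0)\|/\nu\le n^K$ and $n^{-K}\le h\Delta_0/\nu\le n^K$.

The second inequality in A2 holds whenever $\eta_1\le\frac14$ and $\eta_2\ge\frac34$. The parameters used in [7] satisfy A2.

The letters $c,C$ denote positive constants that depend only on $\kappa,K,\lambda,\eta,\eta_1,\eta_2,\gamma_1,\gamma_3$. All statements are for sufficiently large $n$. Define
$$R_k=\min_{i\le k}\frac{\|\nabla f(x_i)\|}{\nu},\qquad 
\delta_n=\begin{cases}1,&\lambda<\eta_1,\\ n^{-1/4},&\lambda=\eta_1,\\ n^{-1/2},&\lambda>\eta_1,\end{cases}\qquad \epsilon_n=\ell\sqrt{\delta_n}.$$
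By A2 we can fix $\beta>0$ and $r>1$ such that
$$r(\gamma_1^\beta+\gamma_3^\beta)<2.\tag{3.1}$$
We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $x$ with probability at most $1/x$.

Translating and rescaling, we take $x^*=0$ and $h=\nu=1$ in all proofs. We analyze the *free process*, in which every step is accepted. Lemma 3.4 shows that it agrees with Algorithm 2.1 with high probability. Write
$$y_k=Hx_k,\quad a_k=\|y_k\|,\quad g_k=y_k+\xi_k,\quad t_k=\|s_k\|,\quad A_k=f(x_k)-f(x_{k+1}),$$
and let $P_k=m_k(x_k)-m_k(x_{k+1})$. Then $a_k^2/(2\kappa)\le f(x_k)\le a_k^2/2$. The quantities $\Delta_k,s_k,x_{k+1},\rho_k$ are measurable with respect to $\mathcal G_k=\sigma(\xi_0,\dots,\xi_k)$. We omit the index $k$ when only one step is involved.

We have $s=-M^{-1}g$, where $M=H+\mu I$, $\mu\ge0$, and $\mu=0$ unless $t=\Delta$. The matrix $M$ has condition number at most $\kappa$, and $P\ge\frac12g^TM^{-1}g$. Hence
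$$\min\Big\{\Delta,\frac{\|g\|}\kappa\Big\}\le t\le\min\{\Delta,\|g\|\},\qquad \frac{t}{\kappa\|g\|}I\preceq M^{-1}\preceq\frac{\kappa t}{\|g\|}I,\qquad \frac{t\|g\|}{2\kappa}\le P\le t\|g\|.\tag{3.2}$$
Let $W=HM^{-1}$ have smallest eigenvalue $w$. Then $w\ge t/\|g\|$, $\|W\|\le\kappa\min\{w,t/\|g\|\}$ and $I-W\succeq(1-w)I/\kappa$. Moreover
$$y_{k+1}=(I-W)y_k-W\xi_k,\qquad\text{so that}\qquad a_{k+1}\le\max\{a_k,\kappa\|\xi_k\|\}.\tag{3.3}$$

The radius update is governed by
$$\theta_k=\sqrt n\,A_k/t_k,\qquad Z_k=-\sqrt n\,\xi_{k+1}^Ts_k/t_k .$$
The variable $Z_k$ is standard normal and independent of $\mathcal G_k$. Let $p_k^-$ and $p_k^+$ be the conditional probabilities, given $\mathcal G_k$, that step $k$ is a cut and an expansion.

**Lemma 3.1.** *For some $\chi_k\in[1,2\kappa]$,*
$$\rho_k=\frac{\chi_k\theta_k}{\sqrt n\,\|g_k\|},\qquad \widetilde\rho_k=\frac{\theta_k}{\theta_k+Z_k}.\tag{3.4}$$
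*If $\rho_k<\eta_1$, then*
$$p_k^-=Q(\alpha_k^-|\theta_k|)+Q(|\theta_k|),\qquad p_k^+=Q(\alpha_k^+|\theta_k|)-Q(|\theta_k|),\tag{3.5}$$
*where*
$$\alpha_k^-=\frac{\lambda}{\eta_1-(1-\lambda)\rho_k}-1,\qquad \alpha_k^+=1-\frac{\lambda}{\eta_2-(1-\lambda)\rho_k}.$$

*Proof.* Since $m_k(x)=f(x)+\xi_k^T(x-x_k)$, the denominators of $\rho_k$ and $\widetilde\rho_k$ are
$$P_k=A_k-\xi_k^Ts_k\qquad\text{and}\qquad A_k-\xi_{k+1}^Ts_k .$$
With (3.2) this gives (3.4). If $\theta=0$, the step is a cut and (3.5) holds. Otherwise $V=Z/\theta$ is a centered normal variable and $\widetilde\rho=1/(1+V)$. A cut occurs when $V<-1$ or $V>\alpha^-$. An expansion occurs when $-1<V\le-\alpha^+$. □

For $\rho_k=0$, the inequality $\alpha_k^-\le\alpha_k^+$ is equivalent to $\lambda\le\lambda_*$. This is the source of the harmonic mean.

Order the eigenvalues of $H$ increasingly, and let $E_j$ be the projector onto the first $j$ eigenvectors.

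**Lemma 3.2.** *There is an event $\Omega$ of probability at least $1-n^{-2}$ on which, for all $k\le T+1$:*

*(i) $|\xi_k^TE_jy_k|\le\ell a_k/\sqrt n$ and $\big|\|E_j\xi_k\|^2-j/n\big|\le\ell/\sqrt n$ for all $j$;*

*(ii) $|Z_k|\le\ell$;*

*(iii) if $i<k$ and $a_i,a_k\le C_0$, then some coordinate $j$ has $|(g_i)_j|>(C_0+3)/\sqrt n$ and $|(g_k)_j|<1/\sqrt n$.*

*Proof.* The vector $y_k$ is independent of $\xi_k$. Gaussian and chi-square tail bounds therefore show that each inequality in (i) and (ii) fails with probability at most $Ce^{-c\ell^2}$.

For (iii), put $p=Q(C_0+3)$. Given $\mathcal G_{i-1}$, the coordinates of $g_i$ are independent, and each exceeds $(C_0+3)/\sqrt n$ in modulus with probability at least $p$. At least $pn/2$ of them do so, except with probability $e^{-cn}$. If $a_k\le C_0$, at most $pn/4$ coordinates of $y_k$ exceed $2C_0/\sqrt{pn}$ in modulus. Discard these. Given $\mathcal G_{k-1}$, each of the remaining $pn/4$ or more coordinates has $|(g_k)_j|<1/\sqrt n$ with probability at least $c$, independently. A union bound completes the proof. □

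A matrix $D$ that is diagonal in the eigenbasis of $H$ can be written as $D=\sum_jd_jE_j$. Put $|D|=\sum_j|d_j|$, and note that $|DD'|\le|D||D'|$. If the diagonal of $D$ is nonnegative and monotone, then $|D|\le2\|D\|$. If it is nonnegative and nonincreasing, then all $d_j\ge0$ and $|D|=\|D\|$. By (i),
$$|\xi_k^TDy_k|\le\frac{|D|\,\ell a_k}{\sqrt n},\qquad \Big|\xi_k^TD\xi_k-\frac{\operatorname{tr}D}{n}\Big|\le\frac{|D|\,\ell}{\sqrt n},\tag{3.6}$$
even when $D$ depends on $\xi_k$. In particular, on $\Omega$ we have $\frac12<\|\xi_k\|<2$ and
$$\|g_k\|^2=(1+a_k^2)\big(1+O(\ell/\sqrt n)\big).$$
By (ii),
$$|\widetilde\rho_k-1|\le2\ell/|\theta_k|\qquad\text{if }|\theta_k|\ge2\ell.\tag{3.7}$$

Call step $k$ *flat* if $|\theta_k|\le\ell^2$ and $|\rho_k|\le\ell^3/\sqrt n$. On $\Omega$ the first inequality implies the second. Hence, on $\Omega$,
$$\widehat\rho_k=\lambda+(1-\lambda)\rho_k+o(1)\qquad\text{if step }k\text{ is not flat}.\tag{3.8}$$

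**Lemma 3.3.** *If (i) holds at step $k$, then*
$$a_{k+1}\ge c\min\{a_k,1\}.\tag{3.9}$$
*If also $a_k\le C_0$, then*
$$ca_k^2-C\Big(t_k+\frac{\ell^2}n\Big)\le\frac{\theta_k}{\sqrt n}\le C\Big(a_k^2+\frac{\ell^2}n\Big)-\frac{t_k}2.\tag{3.10}$$

*Proof.* Put $X=(1-w)a$. In (3.3), $\|(I-W)y\|\ge X/\kappa$ and $\|W\xi\|\ge w/2$. By (3.6), the inner product of these two vectors is $O(Xw\ell/\sqrt n)$. Thus $a_{k+1}\ge c(X+w)$, which gives (3.9).

Next,
$$A=y^TM^{-1}y+y^TM^{-1}\xi-\tfrac12s^THs .$$
For $a\le C_0$, the eigenvalues of $M^{-1}$ lie in $[ct,Ct]$ by (3.2). The middle term is therefore $O(ta\ell/\sqrt n)$, and Young's inequality gives (3.10). □

Let $k_0$ be the first index with $a_k<C_0$.

**Lemma 3.4.** *On $\Omega$ we have $k_0\le C\ell$, $\Delta_{k_0}\ge c$, and $a_k\le C_0$ for $k_0\le k\le T+1$. Moreover, Algorithm 2.1 accepts every step $k\le T$.*

*Proof.* For $k<k_0$,
$$|1-\rho_k|=\frac{|\xi_k^Ts_k|}{P_k}\le\frac{4\kappa}{C_0-2},$$
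so $\rho_k>\max\{\eta,\eta_2,\frac12\}$. By (3.4) and (3.7), $\widetilde\rho_k=1+o(1)$. These steps are therefore expansions that decrease $f$, and $a_k\le\sqrt\kappa\,a_0$. Once $\Delta_k\ge\sqrt\kappa\,a_0+2$, we have $\mu=0$ and $y_{k+1}=-\xi_k$. Hence $k_0\le C\ell$. Also
$$\Delta_{k_0}\ge(\gamma_3-1)\sum_{k<k_0}\Delta_k\ge(\gamma_3-1)\frac{a_0-a_{k_0}}\kappa\ge c .$$

For $k\ge k_0$, (3.3) gives $a_k\le C_0$, and so $f(x_k)<f(x_0)$ by A3. Steps before $k_0$ are accepted without creating a filter entry. Every later entry has norm below $C_0+2$, so the margin $\gamma_g\Phi(\mathcal F)$ is below $(C_0+2)/\sqrt n$. By (iii), every later trial gradient is acceptable. □

The next lemma shows that weights $\lambda\ge\eta_1$ prevent a premature collapse of the radius.

**Lemma 3.5.** *Let $\lambda\ge\eta_1$. On $\Omega$, if $k_0\le k\le T$ and $a_i\ge\epsilon_n$ for all $i<k$, then $\Delta_k\ge cf(x_k)$.*

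*Proof.* The bound holds at $k_0$, and we proceed by induction. Let $a_k\ge\epsilon_n$, and let $c_0$ be a small constant.

Suppose that $\Delta_k\le c_0a_k^2$. By (3.10), $\theta_k\ge c\ell^2\sqrt n\,\delta_n>0$, so $f$ decreases. By (3.4) and (3.7),
$$\widehat\rho_k\ge\lambda-\frac{2\ell}{\theta_k}+\frac{c(1-\lambda)\theta_k}{\sqrt n}.$$
If $\lambda>\eta_1$, this exceeds $\eta_1$ because $\theta_k\ge c\ell^2$. If $\lambda=\eta_1$, it does so because $\theta_k^2\ge c\ell^4\sqrt n$. The radius is not cut, and the bound persists.

Suppose instead that $\Delta_k>c_0a_k^2$. Since $a_k$ and $t_k$ are bounded,
$$f(x_{k+1})\le\tfrac12a_k^2+a_kt_k+\tfrac\kappa2t_k^2\le C\Delta_k\le C\Delta_{k+1}/\gamma_1 .$$
The constant here does not depend on the induction hypothesis, so the induction closes. □

**Lemma 3.6.** *Let $\eta_1\le\lambda\le\lambda_*$. There is a deterministic $k_1\le C\ell$ such that the following holds on $\Omega$. We have $k_0\le k_1$, and if $k_1\le k\le T$, $a_i\ge\epsilon_n$ for all $i\le k$, and step $k$ is an expansion, then step $k$ is flat.*

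*Proof.* Put $e_k=\max_{0\le j\le n}(\|E_jy_k\|^2-j/n)\ge0$, with $E_0=0$. If $D$ has a nonnegative nonincreasing diagonal, then
$$y_k^TDy_k\le\frac{\operatorname{tr}D}n+\|D\|e_k.\tag{3.11}$$
Expand $\|E_jy_{k+1}\|^2$ by (3.3). Apply (3.11) to $E_j(I-W)^2$, and (3.6) to the other two terms. Since $(I-W)^2+W^2\preceq I$, we obtain for $k\ge k_0$
$$e_{k+1}\le(1-w)e_k+Cw\ell/\sqrt n .$$

Fix a small constant $\varsigma>0$. While $e_k>\varsigma$ we have $a_k^2>\varsigma$, so Lemma 3.5 and (3.2) bound $w$ below by a constant. Hence $e_k\le\varsigma$ after $O(1)$ steps, and the recursion preserves this inequality.

Next,
$$2A-P=A+\xi^Ts\le(y-\xi)^TM^{-1}(y+\xi)=y^TM^{-1}y-\xi^TM^{-1}\xi .$$
By (3.6), (3.11) and (3.2), it follows that $2\rho_k-1\le8\kappa^2(e_k+\ell/\sqrt n)$. At a step that is not flat, (3.8) then gives
$$\widehat\rho_k\le\tfrac12(1+\lambda)+8\kappa^2\varsigma+o(1).$$
By A2 this is less than $\eta_2$ when $\varsigma$ is small. □

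We also need the radius to change from time to time. This requires showing that, at a fixed radius, $\theta_k$ falls from a size that may be of order $\sqrt n$ to a size of order one.

**Lemma 3.7.** *Fix $c_1\in(0,1]$. There are constants $C_1,p_0>0$ with the following property. Let $\epsilon\in[n^{-1/4},1]$ and $m=\lceil C_1\ell/\epsilon^2\rceil$. On the event $\{a_{k+1}\le C_0,\ \Delta_k\ge c_1\epsilon^2\}$, the conditional probability given $\mathcal G_k$ that one of the steps $k,\dots,k+m+1$ changes the radius is at least $p_0$.*

*Proof.* Run the free process from $x_{k+1}$ with the radius frozen at $\Delta=\Delta_k$, and number its steps from $0$. It agrees with the original process until the radius changes. It therefore suffices to show that its step $m$ has $\widehat\rho_m<\eta_1$ with probability at least $p_0$. Put $\bar\Delta=\min\{\Delta,1\}$.

*The step as a projection.* With $z=H^{1/2}x$ and $\omega=H^{-1/2}\xi$, we have $f=\frac12\|z\|^2$ and
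$$z_{i+1}=z_i-\Pi(z_i+\omega_i),$$
where $\Pi$ is the Euclidean projection onto the ellipsoid $\{H^{1/2}s:\|s\|\le\Delta\}$. The Jacobian $J$ of $\Pi$ is $I$ inside the ellipsoid. Outside it, differentiating $Ms=-g$ and $\|s\|=\Delta$ gives
$$J=H^{1/2}\Big(M^{-1}-\frac{M^{-1}ss^TM^{-1}}{s^TM^{-1}s}\Big)H^{1/2}.$$
In both cases $0\preceq J\preceq W$ and, with $v=H^{1/2}d$,
$$d^TJd\ge\min_{u\in\mathbb R}\,(v-us)^TM^{-1}(v-us).\tag{3.12}$$

Consider two states that differ by $d$ and two noises that differ by $e$. Let $\pi$ be the difference of the projections. Then $\|\pi\|^2\le\pi^T(d+e)$, and hence
$$\|d-\pi\|^2\le\|d\|^2+\|e\|^2,\qquad \|d-\pi\|^2\le\|d\|^2-\pi^Td\quad\text{if }e=0.\tag{3.13}$$

*Variance of $A_m$.* By (3.13), $z_m$ is a $1$-Lipschitz function of $(\xi_0,\dots,\xi_{m-1})$. The derivatives of $A_m$ with respect to $z_m$ and $\omega_m$ are $\Pi(z_m+\omega_m)+Jz_{m+1}$ and $Jz_{m+1}$.

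Put $Y=\max\{C_0,\kappa\max_{i\le m}\|\xi_i\|\}$. By (3.3), $\|z_{m+1}\|\le Y$ and $\|g_m\|\le2Y$. Also $t_m\le\bar\Delta\max\{1,\|g_m\|\}$. The gradient of $A_m$ with respect to all the noises thus satisfies
$$\|\nabla A_m\|\le C\bar\Delta\,Y\big(1+\|g_m\|^{-1}\big).$$
Since $m\le n$, we have $\mathbb EY^4\le C$. A noncentral chi-square variable stochastically dominates the central one, so $\mathbb E\|g_m\|^{-4}\le C$.

The Gaussian Poincaré inequality [4] states that $\operatorname{Var}F\le n^{-1}\mathbb E\|\nabla F\|^2$ for a locally Lipschitz function $F$ of independent $N(0,1/n)$ variables. It gives
$$\operatorname{Var}A_m\le C\bar\Delta^2/n .$$

*Mean of $A_m$.* Fix $d\ne0$, put $v=H^{1/2}d$, and fix a state with $\|y\|\le C_0$. With probability at least $\frac12$, the vector $g=y+\xi$ has norm at most $C_0+2$ and distance at least $\frac12$ from $\operatorname{span}\{v,Hv\}$. This span contains $Mv$. By (3.2), the sine of the angle between $s=-M^{-1}g$ and $v$ is then at least $1/(2\kappa(C_0+2))$. Now (3.12) and (3.2) give
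$$\mathbb E\,d^TJd\ge c\bar\Delta\|d\|^2 .$$
Integrate this along the segment between two such states and use (3.13). One step with common noise multiplies their squared distance by at most $1-c\bar\Delta$ in expectation.

Let $z_0'$ be obtained from $z_0$ by one step with an extra independent noise. Drive $z_i$ and $z_i'$ by the same noises afterwards. Then $z_m'$ has the law of $z_{m+1}$, so
$$\mathbb EA_m=\tfrac12\mathbb E\big(\|z_m\|^2-\|z_m'\|^2\big).$$
Both chains keep $\|y\|\le C_0$ as long as all noises have norm at most $2$. The contrary event has probability at most $e^{-cn}$, and the fourth moments of the states are bounded. For large $C_1$ it follows that
$$|\mathbb EA_m|\le C(1-c\bar\Delta)^{m/2}+Ce^{-cn}\le n^{-2}.$$

*Conclusion.* We have shown that $\mathbb E|A_m|\le C\bar\Delta/\sqrt n$. With probability at least $\frac12$, both $|A_m|\le C\bar\Delta/\sqrt n$ and $\|g_m\|\ge\frac12$ hold. In that case $t_m\ge\bar\Delta/(2\kappa)$, so $|\theta_m|\le C$ and $|\rho_m|\le C/\sqrt n$. By (3.5), $p_m^-\ge Q(C)$. □

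We can now prove the main upper bound.

**Theorem 3.8.** *Let A1–A3 hold and let $\eta_1\le\lambda\le\lambda_*$. For each $\epsilon\in[\epsilon_n,1]$, Algorithm 2.1 satisfies*
$$\mathbb P\big(R_N<\epsilon\big)\ge1-1/n\qquad\text{for some deterministic } N\le C\epsilon^{-2}\log^2n .$$
*Here $\epsilon_n=n^{-1/4}\log n$ if $\lambda>\eta_1$, and $\epsilon_n=n^{-1/8}\log n$ if $\lambda=\eta_1$.*

*Proof.* At a flat step, $\lambda\le\lambda_*$ gives $\alpha_k^-\le\alpha_k^++O(\ell^3/\sqrt n)$. Since $|(\log Q)'(t)|\le1+|t|$, (3.5) yields
$$p_k^+\le(1+o(1))\,p_k^- .$$
Starting from a given index, let $N^-$ count the cuts and $N^+$ the flat expansions. By (3.1), $r\gamma_3^\beta-1<1-r\gamma_1^\beta$. Therefore
$$X=(r\gamma_3^\beta)^{N^+}(r\gamma_1^\beta)^{N^-}$$
is a supermartingale. Start it at $k_1$. Except with probability $n^{-2}$, it never exceeds $n^2$.

Suppose that this bound and $\Omega$ hold, and that $a_k\ge\epsilon$ for all $k\le N$, where $k_1\le N\le T$. Lemma 3.5 gives $\Delta_k\ge c_1\epsilon^2$ for $k_1\le k\le N$. By Lemma 3.6, all expansions in this range are flat. Hence at time $N$
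$$X=r^{N^++N^-}\big(\Delta_N/\Delta_{k_1}\big)^\beta .$$
Since $\Delta_{k_1}\le\gamma_3^{k_1}\Delta_0\le n^C$, the radius changes at most $C_2\ell$ times between $k_1$ and $N$. The constant $C_2$ is independent of $N$.

Now take $N=B(m+2)$, where $B=\lceil C_3\ell\rceil$ and $m$ is as in Lemma 3.7. Then $N\le C\ell^2/\epsilon^2\le T$. Divide the steps into $B$ blocks of length $m+2$. Call a block good if it contains a change of radius, or if the hypothesis of Lemma 3.7 fails at its first step. Each block is good with conditional probability at least $p_0$. For large $C_3$, at least $p_0B/2$ blocks are good, except with probability $n^{-2}$.

Only $O(1)$ blocks start before $k_1$. Under our supposition, all other blocks satisfy the hypothesis of Lemma 3.7. Thus $p_0B/2-O(1)\le C_2\ell$, which is false for large $C_3$. So $\Omega\cap\{R_N<\epsilon\}$ has probability at least $1-3n^{-2}$. □

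For small noise, the result extends to functions that are not quadratic.

**Corollary 3.9.** *Let $f$ be $C^2$ near a critical point $x^*$, with $hI\preceq\nabla^2f(x^*)\preceq\kappa hI$. Let $x_0=x^*+\nu v_0$ and $\Delta_0=\nu d_0$, where $v_0,d_0$ are fixed and satisfy A3 for the Taylor quadratic of $f$ with $\nu=1$. Assume A2, and take $n,\lambda,\epsilon,N$ as in Theorem 3.8. Then*
$$\liminf_{\nu\to0}\mathbb P(R_N<\epsilon)\ge1-1/n .$$

*Proof.* After rescaling, the run is a run with noise level $1$ on $\nu^{-2}\big(f(x^*+\nu z)-f(x^*)\big)$. These functions converge to the Taylor quadratic in $C^2$ on compact sets.

Fix the noises and consider the run on the quadratic. On $\Omega$, the inequalities that give acceptance in Lemma 3.4 are strict. By (3.4) and $\lambda>0$, almost surely no denominator vanishes and no $\widehat\rho_k$ equals $\eta_1$ or $\eta_2$. For positive definite models, the step depends continuously on the model and the radius. By induction, the first $N$ rescaled iterates and their gradients converge to those of the quadratic run. Fatou's lemma completes the proof. □

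## 4 Sharpness

We first show that the exponents in Theorem 3.8 are exact, and that weights below $\eta_1$ stall at the noise level.

**Theorem 4.1.** *Let A1–A3 hold and let $\lambda\in[0,1]$. For every sufficiently small fixed $\varepsilon>0$ and all large $n$,*
$$\mathbb P\big(R_T<\sqrt{\varepsilon\delta_n}\big)\le\varepsilon^{\beta/4}+1/n .$$

*Proof.* Call step $k$ *small* if $|\theta_k|\le\sqrt{\varepsilon n}\,\delta_n$ and $|\rho_k|\le\sqrt\varepsilon\,\delta_n$. At a small step, $p_k^-\ge\frac12-C\sqrt\varepsilon$. This follows from (3.5) in each of the three cases:

- if $\lambda<\eta_1$, then $\alpha_k^-<0$;
- if $\lambda=\eta_1$, then $|\alpha_k^-\theta_k|\le C|\rho_k\theta_k|\le C\varepsilon$;
- if $\lambda>\eta_1$, then $|\theta_k|\le\sqrt\varepsilon$.

Put $\delta=\varepsilon\delta_n$, and let $\sigma$ be the first $k$ with $f(x_{k+1})<\delta$. This is a stopping time. By (3.1), the process
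$$r^j(\Delta_{\sigma+j}/\Delta_\sigma)^\beta,$$
stopped at the first step that is not small, is a supermartingale. Except with probability $\varepsilon^{\beta/4}$, it never exceeds $\varepsilon^{-\beta/4}$. Assume this bound and $\Omega$.

For $k\le\sigma$ we have $a_k\ge\sqrt{2\delta}$, so we may suppose that $\sigma<T$. By (3.9), $a_\sigma\le C\sqrt\delta$. Step $\sigma$ decreases $f$, so (3.10) gives $t_\sigma\le C\delta$. Then $\Delta_\sigma\le C\delta$ by (3.2).

Let $\sigma\le k\le T$, and suppose that steps $\sigma,\dots,k-1$ are small. Then
$$\sum_{i=\sigma}^k\Delta_i\le C\delta\,\varepsilon^{-1/4}\sum_{j\ge0}r^{-j/\beta}\le C\varepsilon^{3/4}\delta_n .$$
For small $\varepsilon$ this is less than $0.4\sqrt\delta/\kappa$. Hence $\sqrt\delta\le a_k\le C\sqrt\delta$. By (3.10) and (3.4), both $|\theta_k|/\sqrt n$ and $|\rho_k|$ are at most $C\varepsilon^{3/4}\delta_n$, so step $k$ is small too. By induction, $a_k\ge\sqrt\delta$ for all $k\le T$. □

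Next we show that the window closes at the harmonic mean.

**Theorem 4.2.** *Let A1–A3 hold with $H=hI$, and let $\lambda_*<\lambda\le1$. For every fixed $\tau>0$ and all large $n$,*
$$\mathbb P\big(R_T<n^{-\tau}\big)\le1/n .$$

*Proof.* We may take $\tau<\frac1{10}$. Constants may now depend on $\tau$.

*Two likely events.* Since $\lambda>\lambda_*$, we can choose $\alpha',\alpha''$ with
$$\max\{0,1-\lambda/\eta_2\}<\alpha'<\alpha''<\min\{1,\lambda/\eta_1-1\}.$$
At a flat step, (3.5) gives
$$p_k^-\le2Q(\alpha''|\theta_k|),\qquad p_k^+\ge Q(\alpha'|\theta_k|)-Q(\alpha''|\theta_k|).$$
Put $b=\sqrt{\tau\ell/2}$. The function $Q(t)e^{t^2/2}$ decreases for $t\ge0$, so there is a constant $c_2>0$ such that, at flat steps,
$$p_k^-\le n^{-c_2}p_k^+\ \ \text{if }|\theta_k|\ge b,\qquad\quad p_k^+\ge n^{-\tau/2}\ \ \text{if }b\le|\theta_k|\le b+3 .$$
Except with probability $3n^{-2}$, the following statements therefore hold up to time $T$.

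(E1) Any $\lceil n^{3\tau/4}\rceil$ consecutive flat steps with $b\le|\theta_k|\le b+3$ include an expansion.

(E2) On every interval, the numbers $L^-$ of cuts and $L^+$ of expansions at flat steps with $|\theta_k|\ge b$ satisfy $(n^{c_2}/2)^{L^-}2^{-L^+}\le n^{K+2}$.

For (E2), the left side is a supermartingale for each starting index, and we take a union bound. Assume (E1), (E2) and $\Omega$.

*A descent needs many cuts.* Write $u_k=a_k^2$. Suppose that $u_k<n^{-2\tau}$ for some $k\le T$, and let $i_1+1$ be the first such index. Let $i_0-1$ be the last earlier index with $u_k>n^{-\tau}$. For $i_0\le k\le i_1$ we then have $n^{-2\tau}\le u_k\le n^{-\tau}$. Also $t_k\le2n^{-\tau/2}$, so $t_k=\Delta_k$ and $\rho_k=o(1)$.

By Lemma 3.5, $\Delta_k\ge cu_k$ in this range. By (3.9), $\Delta_{i_0}\ge cn^{-\tau}$. By (3.9) and (3.10), $\Delta_{i_1}\le Cn^{-2\tau}$. The numbers $N^-$ of cuts and $N^+$ of expansions among steps $i_0,\dots,i_1-1$ therefore satisfy
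$$N^-\ge c\ell,\qquad N^+\le CN^-.\tag{4.1}$$
All indices below lie in $[i_0,i_1]$. By (3.8), every cut is flat. If $\lambda<\eta_2$, every expansion is flat as well.

*A scalar recursion.* Since $H=I$,
$$\theta_k=\sqrt n\Big(\frac{x_k^Tg_k}{\|g_k\|}-\frac{\Delta_k}2\Big),\qquad u_{k+1}=u_k-\frac{2\Delta_k\theta_k}{\sqrt n}.$$
Put $\vartheta_k=\sqrt n\big(u_k/\sqrt{1+u_k}-\Delta_k/2\big)$. By (3.6), $\theta_k=\vartheta_k+O(\ell a_k)=\vartheta_k+o(1)$. The mean value theorem gives
$$\vartheta_{k+1}=\vartheta_k-\zeta_k\theta_k-\tfrac12\sqrt n\,(\Delta_{k+1}-\Delta_k),\qquad\zeta_k=(2+o(1))\Delta_k.\tag{4.2}$$

We claim that, from the first cut onward, every change of radius at a step $k$ gives $|\vartheta_{k+1}|\ge\ell^2$. For a flat step this follows from (4.2), since $\sqrt n\,\Delta_k\ge cn^{0.3}$. It remains to treat expansions when $\lambda\ge\eta_2$.

Let step $k$ be a cut, and let $j\ge1$ be minimal with $\gamma_1\gamma_3^j\ge1$. We show by induction that steps $k+1,\dots,k+j$ are expansions. For $1\le i\le j$, (4.2) gives
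$$\vartheta_{k+i}=\tfrac12\sqrt n\,\Delta_k\big(1-\gamma_1\gamma_3^{i-1}+o(1)\big)\ge c\sqrt n\,\Delta_k\ge cn^{0.3}.$$
By (3.4) and (3.7), this forces $\widehat\rho_{k+i}\ge\eta_2$, even when $\lambda=\eta_2$. Summing (4.2) and using $\Delta_{k+j+1}\ge\Delta_k$, we obtain
$$\vartheta_{k+j+1}\le2\ell^2-c\sqrt n\,\Delta_k^2\le-\ell^2 .$$
Until the next cut, (4.2) preserves the inequality $\vartheta\le1$, and each further expansion gives $\vartheta\le-\ell^2$. This proves the claim.

*A descent has few cuts.* While the radius is unchanged, (4.2) changes $\vartheta$ by $o(1+|\vartheta|)$ per step. If moreover $|\vartheta|\le\ell^2$, then $\Delta\le3n^{-\tau}$, and the change is $O(n^{-\tau}\ell^2)$. To fall from $\ell^2$ to below $b+1$ at a fixed radius, $|\vartheta|$ must therefore spend at least $cn^\tau/\ell^2$ consecutive steps in $[b+1,b+2]$. This is excluded by (E1).

By the claim, every step after the first cut thus has $|\theta_k|\ge b$. Now (E2) gives
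$$(N^--1)\log(n^{c_2}/2)\le N^+\log2+(K+2)\ell .$$
Since $N^+\le CN^-$, we get $N^-=O(1)$. This contradicts (4.1). □

Finally, the factor $\epsilon^{-2}$ in Theorem 3.8 cannot be improved, and the filter cannot be dispensed with.

**Proposition 4.3.** *Let A1–A3 hold and let $\lambda\in[0,1]$. Each of the following holds with probability at least $1-1/n$.*

*(a) $R_k\ge c/\sqrt{k+1}$ for all $k\le n^{3/4}$.*

*(b) If Step 2 is replaced by the test $\rho_k\ge\eta$, then $R_T\ge c$.*

*Proof.* (a) Work on $\Omega$. If $\ell^2/n\le a_k^2\le C_0^2$, maximizing over $t_k$ in (3.10) gives $A_k\le Cf(x_k)^2$. Also $f(x_{k+1})\ge cf(x_k)$ by (3.9). Hence
$$1/f(x_{k+1})\le1/f(x_k)+C .$$
Since $f(x_{k_0})\ge c$ by (3.9), the assertion follows by induction.

(b) In this variant $x_k$ is still independent of the error in $g_k$. So (i) of Lemma 3.2 holds with the same probability, and Lemma 3.3 applies to every accepted step. If such a step has $a_k\le C_0$, then $\eta\le\rho_k\le C(a_k^2+\ell^2/n)$ by (3.4) and (3.10). Every accepted step thus starts from $a_k\ge c$. By (3.9), it ends at a point whose gradient norm is bounded below by a constant. □

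## 5 Conclusions

On well-conditioned quadratics with isotropic Gaussian gradient noise, the two devices combined in [7] achieve together what neither achieves alone. The filter admits steps that the classical ratio would reject. A weight in $(\eta_1,\lambda_*]$ then gains a factor $n^{1/4-o(1)}$ in accuracy, and no other weight guarantees this gain over the class.

For the thresholds $0.1$ and $0.9$ used in [7], the window is $(0.1,\,0.18]$. It contains none of the weights tested there. Those tests used exact gradients, so our results neither explain nor contradict them.

Our results are asymptotic in $n$, and we report no numerical experiments. We have not determined whether weights above $\lambda_*$ fail for every Hessian, or how the window changes with inexact Hessians, inexact function values or anisotropic noise.
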